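# A Short Proof of the Error Bounds for Fair Graph Estimation from Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the performance guarantees of Navarro, Buciulea, Rey, Marques, and Segarra for *Fair Spectral Templates (FairSpecTemp)*, which estimates a graph from stationary signals under a constraint on its bias. One argument covers both group and individual fairness. The lower bounds follow from the bias of a single edge. The upper bounds follow from the triangle inequality, because the assumptions bound the estimate and the target *separately*. The proof uses no duality, no optimality of the estimate, and no distinction between fair and unfair targets. It also improves the constants, removes the bias-dependent terms from the upper bounds, and gives a failure probability exponentially small in the number of nodes.

## 1. Introduction

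A graph learned from nodal data may favor connections between particular subpopulations. Constraining this bias can move the estimate away from the graph that generated the data, so it is natural to ask how large the error can be. The main results of Navarro et al. (2025, Theorems 2 and 3) bound the $\ell_1$ error of FairSpecTemp from both sides, for a group-wise and a node-wise measure of bias.

Their proof of the upper bounds projects the estimate onto the support of the target and controls the remainder by duality. A fair target is then handled through the optimality of the estimate. An unfair target requires a further lemma for each metric, relating sparsity to bias. The probabilistic step is imported from Navarro et al. (2022), and each lower bound has its own chain of norm estimates.

We prove both theorems without these intermediate results. We make three contributions.

1. We obtain both lower bounds, with larger constants, by evaluating the bias metrics on one edge.
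2. We obtain all the upper bounds from a single inequality that holds for every feasible point and does not involve the bias.
3. We prove the required concentration directly in the eigenbasis of the target. For $N$ nodes, the failure probability is at most $e^{-cN}$, where the original proof gives $N^{-c}$.

### 1.1 Related Work

We review the earlier analyses and identify what our proof takes from them.

#### 1.1.1 Graph Estimation

Spectral templates were introduced by Segarra et al. (2017). Navarro et al. (2022, Theorem 2) proved an error bound under approximate commutativity with the sample covariance. Their Claim 2 shows that the target is feasible with high probability, using products of correlated Gaussian variables in the node domain. In the frequency domain, only inner products of independent Gaussian vectors remain. Their maximum is an unnormalized form of the coherence of a random matrix (see Cai and Jiang, 2011), and we bound it by the standard Chernoff method. Liu et al. (2023, Remark 3.3) observed that a commutator matrix of full column rank makes the estimation problem infeasible for small tolerances. Our upper bound rests on a quantitative form of the same effect.

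#### 1.1.2 Estimating Fair Graphs

The closest work is Navarro et al. (2025), which contains the only earlier proof of these bounds known to us. We take the model, metrics, and estimator from that paper, along with two proof devices. The first is to combine a Lipschitz bound on the square root of the bias with the reverse triangle inequality. The second is to pass from a commutator to an $\ell_1$ norm through the smallest singular value and Cauchy–Schwarz. Our main observation is that the second device already gives the whole upper bound, since a graph without isolated nodes has at least $N/2$ edges.

## 2. Preliminaries

We first fix notation and describe the signal model.

### 2.1 Notation

For a matrix $S$, we write $\|S\|_1=\sum_{i,j}|S_{ij}|$ and let $\|S\|_F$ be the Frobenius norm. The commutator is $[A,B]=AB-BA$, and logarithms are natural. Let $\mathcal H$ be the space of real symmetric $N\times N$ matrices with zero diagonal. For $S\in\mathcal H$, the vector $s\in\mathbb R^{N(N-1)/2}$ lists the entries below the diagonal, so $\|S\|_1=2\|s\|_1$. The number of edges is $\|s\|_0$.

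The nodes are partitioned into $G\ge2$ nonempty groups. Group $g$ has indicator vector $z^{(g)}$ and size $N_g$. The extreme group sizes are $N_{\min}$ and $N_{\max}$.

### 2.2 Graph Signal Processing

The valid adjacency matrices form the set

$$\mathcal S_{\rm A}=\{S\in\mathcal H:\ S\ge0,\ S\mathbf 1\ge\mathbf 1\},$$

with entrywise inequalities. Fix a target $S^*\in\mathcal S_{\rm A}$ and a graph filter $H$, that is, a polynomial or convergent power series in $S^*$. We observe $M$ stationary signals as the columns of $X=HW$, where $W\in\mathbb R^{N\times M}$ has independent standard Gaussian entries. The covariance is $C=H^2$, and the sample covariance is $\hat C=XX^\top/M$.

Navarro et al. (2025) also require $S^*$ to be a sparsest element of $\mathcal S_{\rm A}$ commuting with $C$. We do not need this property.

## 3. Measuring Bias

For $S\in\mathcal H$, the group-wise and node-wise biases are

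$$R_{\rm G}(S)=\frac1{G(G-1)}\sum_{g\ne h}\left(\frac{z^{(g)\top}Sz^{(g)}}{N_g(N_g-1)}-\frac{z^{(g)\top}Sz^{(h)}}{N_gN_h}\right)^2, \tag{1}$$

$$R_{\rm N}(S)=\frac1{GN}\sum_{g=1}^G\sum_{i=1}^N\left(\frac{[Sz^{(g)}]_i}{N_g}-\frac1{G-1}\sum_{h\ne g}\frac{[Sz^{(h)}]_i}{N_h}\right)^2. \tag{2}$$

The sum in (1) is over ordered pairs, and we assume $N_{\min}\ge2$ whenever $R_{\rm G}$ is used. For either metric $R$, the function $\sqrt R$ is the Euclidean norm of a linear function of $S$. Hence $\sqrt R$ is a seminorm on $\mathcal H$.

## 4. Fair Network Topology Inference

Given $R\in\{R_{\rm G},R_{\rm N}\}$ and $\epsilon,\tau\ge0$, FairSpecTemp solves

$$\min_{S\in\mathcal S_{\rm A}}\|S\|_1\quad\text{s.t.}\quad\|[\hat C,S]\|_F\le\epsilon,\quad R(S)\le\tau^2. \tag{3}$$

### 4.1 Performance Guarantees

The guarantees involve the quantities

$$\omega=\max_i\max\{C_{ii},(S^*CS^*)_{ii}\},\qquad \sigma=\min_{S\in\mathcal H,\ \|s\|_2=1}\|[\hat C,S]\|_F .$$

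Thus $\sigma$ is the smallest singular value of the matrix $\hat\Sigma$ representing $s\mapsto\operatorname{vec}[\hat C,S]$. We keep the hypotheses and labels of Navarro et al. (2025).

**Assumption 1.** The data follow the model of Section 2.2, and

- (A1) $\log N=o(M^{1/3})$;
- (A2) $\epsilon\ge c_1N\omega\sqrt{(\log N)/M}$ for a constant $c_1>0$;
- (A3) $\hat\Sigma$ has full column rank, that is, $\sigma>0$;
- (A4) $k\ge\sqrt{\|s^*\|_0}$.

Our main result treats both metrics together and does not need (A1).

**Theorem 1.** *Let $\kappa=N_{\min}(N_{\min}-1)\sqrt G$ if $R=R_{\rm G}$, and let $\kappa=N_{\min}\sqrt{2(G-1)N}$ if $R=R_{\rm N}$.*

*(i) Every feasible point $\hat S$ of (3) satisfies*

$$\|\hat S-S^*\|_1\ \ge\ \kappa\left(\sqrt{R(S^*)}-\tau\right). \tag{4}$$

*(ii) For every $c_1>0$ there is a $c_2>0$, depending only on $c_1$, with the following property. Under (A2)–(A4), with probability at least $1-e^{-c_2N}$, every feasible point $\hat S$ of (3) satisfies*

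$$\|\hat S-S^*\|_1\ \le\ \|\hat S\|_1+\|S^*\|_1\ \le\ \frac{4k^2\epsilon}{\sigma}. \tag{5}$$

The proof is in Appendix B and uses one Gaussian tail estimate, proved in Appendix A.

Since (A3) concerns the data, part (ii) means that the event "(A3) holds and some feasible point violates (5)" has probability at most $e^{-c_2N}$. Conditioning on (A3) gives the same statement. Indeed, (A3) says that the polynomial $\det(\hat\Sigma^\top\hat\Sigma)$ in $W$ does not vanish, so it has probability zero or one.

The original guarantees follow by comparing constants.

**Corollary 1** (Navarro et al., 2025, Theorems 2 and 3). *Let $\phi_1=4k(2+k)/\sigma$, and define $\kappa_0$, $\alpha$, and $\beta$ by the table below.*

| Metric | $\kappa_0$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $R_{\rm G}$ | $\frac12N_{\min}\sqrt G$ | $\dfrac{4(1+k)\sum_gN_g^2}{\sigma N_{\min}}$ | $2(1+k)G\sum_gN_g^2$ |
| $R_{\rm N}$ | $\frac12N_{\min}\sqrt{GN}$ | $\dfrac{2(1+k)N_{\max}^2\sqrt G}{\sigma N_{\min}}$ | $(1+k)N_{\max}^2G^{3/2}$ |

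*Under Assumption 1, a solution $\hat S$ of (3) satisfies $0\le\|\hat S-S^*\|_1\le\phi_1\epsilon$ if $R(S^*)\le\tau^2$, and*

$$\kappa_0\left(\sqrt{R(S^*)}-\tau\right)\ \le\ \|\hat S-S^*\|_1\ \le\ (\phi_1+\alpha)\epsilon+\beta\sqrt{R(S^*)}$$

*if $R(S^*)>\tau^2$. The lower bounds always hold, and the upper bounds hold with probability at least $1-e^{-c_2N}$.*

*Proof.* We have $\kappa\ge2\kappa_0$, $\ 4k^2/\sigma\le\phi_1$, and $\alpha,\beta\ge0$. ∎

The original statements print the probability as $1-e^{c_2N}$, with an evident sign error, while their proof yields $1-e^{-c_2\log N}$. Corollary 1 establishes the stronger reading, $1-e^{-c_2N}$.

### 4.2 Consequences

**Remark 1 (Fairness and accuracy).** The upper bound $\phi_1\epsilon$ holds however biased the target is. Among these guarantees, the cost of fairness is therefore expressed by the lower bound alone. Inequality (5) also shows that $\phi_1\epsilon$ is at least $\|S^*\|_1$, the error of the zero matrix. In fact, if (3) is feasible, then (9) below gives $N\le\|\hat S\|_1\le\sqrt2N\epsilon/\sigma$, so $\epsilon/\sigma\ge1/\sqrt2$ for every $M$. Thus neither the original upper bounds nor ours imply consistency. This is a limitation of the bounds and does not show that the estimator is inaccurate.

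**Remark 2 (Feasibility).** Like the original theorems, Corollary 1 presupposes that (3) has a solution. Our estimates also recover the feasibility of a fair target (Navarro et al., 2025, Lemma 1). Suppose $c_1>4$ and $c_1^2\log N\le2M$, the latter being eventually true under (A1). Taking $t=c_1\sqrt{(\log N)/2}$ in (6) and applying (11) gives $\|[\hat C,S^*]\|_F\le\epsilon$ with probability at least $1-N^{2-c_1^2/8}$.

**Remark 3 (Graph Laplacians).** The proof also applies when the target and estimate are Laplacians of graphs in $\mathcal S_{\rm A}$. The bias is then evaluated on the off-diagonal part, so (4) is unchanged. For the upper bound, replace $\mathcal H$ by the symmetric matrices with zero row sums, a space of the same dimension. There $\|S\|_1\le4\|s\|_1$, so the right side of (5) doubles.

## 5. Conclusion

The error bounds for FairSpecTemp follow from the bias of one edge, the triangle inequality, and a scalar Gaussian tail bound. The proof also shows why bounds in terms of $\epsilon/\sigma$ cannot vanish: any feasible graph nearly commutes with the sample covariance and so forces $\sigma$ to be small. A natural next step is to fix the scale of the graph and seek guarantees from the behavior of the commutator on directions transverse to the target.

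## Appendix A. Auxiliary Result

**Lemma 1.** *Let $y_1,\dots,y_N$ be independent standard Gaussian vectors in $\mathbb R^M$, and put $\mu=\max_{i\ne j}|y_i^\top y_j|/\sqrt M$. For each $a\in(0,\frac12]$ there is a $c>0$, depending only on $a$, such that*

$$\mathbb P(\mu>a\sqrt N)\le e^{-cN}\qquad\text{whenever }2\le N\le3M.$$

*Proof.* For $i\ne j$ and $|\theta|\le\frac12$, conditioning on $y_j$ gives

$$\mathbb E\,e^{\theta y_i^\top y_j}=\mathbb E\,e^{\theta^2\|y_j\|_2^2/2}=(1-\theta^2)^{-M/2}\le e^{M\theta^2}.$$

Markov's inequality with $\theta=\pm t/(2\sqrt M)$ and a union bound over pairs yield

$$\mathbb P(\mu>t)\le N^2e^{-t^2/4}\qquad(0<t\le\sqrt M). \tag{6}$$

We may take $t=a\sqrt N$. The right side is then at most $e^{-a^2N/8}$ for all $N$ beyond some $N_0(a)$.

For each of the finitely many remaining $N$, the probability $\mathbb P(\mu\le a\sqrt N)$ is positive for every $M$. It also has a positive limit as $M\to\infty$, because $(y_i^\top y_j/\sqrt M)_{i<j}$ converges in law to a standard Gaussian vector by the central limit theorem. It is therefore bounded away from zero uniformly in $M$, and decreasing $c$ covers these $N$. ∎

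## Appendix B. Proof of Theorem 1

### B.1 Lower Bound

Let $B_{ij}\in\mathcal H$ be the adjacency matrix of the single unit edge $\{i,j\}$. Let $g$ and $h$ be the groups of $i$ and $j$.

If $g=h$, then (1) has $G-1$ equal nonzero terms. If $g\ne h$, it has two. Hence

$$R_{\rm G}(B_{ij})=\begin{cases}\dfrac{4}{GN_g^2(N_g-1)^2},&g=h,\\[2ex]\dfrac{2}{G(G-1)N_g^2N_h^2},&g\ne h.\end{cases} \tag{7}$$

In the sum in (2), node $i$ contributes $N_h^{-2}$ once and $N_h^{-2}(G-1)^{-2}$ a further $G-1$ times. Node $j$ contributes likewise with $N_g$, and the other nodes contribute nothing. Hence

$$R_{\rm N}(B_{ij})=\frac{N_g^{-2}+N_h^{-2}}{(G-1)N}. \tag{8}$$

In every case, $\sqrt{R(B_{ij})}\le2/\kappa$. Write $\Delta=S^*-\hat S=\sum_{i<j}\Delta_{ij}B_{ij}$. Since $\sqrt R$ is a seminorm and $R(\hat S)\le\tau^2$,

$$\sqrt{R(S^*)}-\tau\ \le\ \sqrt{R(\Delta)}\ \le\ \frac2\kappa\sum_{i<j}|\Delta_{ij}|\ =\ \frac{\|\Delta\|_1}{\kappa}.$$

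This proves (4). ∎

### B.2 Upper Bound

**Step 1: Bound each graph separately.** For any $S\in\mathcal H$, Cauchy–Schwarz and the definition of $\sigma$ give

$$\|S\|_1\le2\sqrt{\|s\|_0}\,\|s\|_2\le\frac{2\sqrt{\|s\|_0}}{\sigma}\,\|[\hat C,S]\|_F. \tag{9}$$

Put $\delta=\|[\hat C,S^*]\|_F$. A feasible $\hat S$ has at most $N^2/2$ edges. The target has at most $k^2$ edges and no isolated node, so $N\le2k^2$. Applying (9) to both graphs gives

$$\|\hat S\|_1+\|S^*\|_1\ \le\ \frac{\sqrt2N\epsilon+2k\delta}{\sigma}\ \le\ \frac{3k^2\epsilon+2k\delta}{\sigma}. \tag{10}$$

Thus (5) holds whenever $\delta\le k\epsilon/2$.

**Step 2: Diagonalize.** Write $S^*=V\operatorname{diag}(\lambda)V^\top$ and $H=V\operatorname{diag}(\eta)V^\top$ with $V$ orthogonal. The rows $y_1^\top,\dots,y_N^\top$ of $V^\top W$ are independent standard Gaussian vectors. Define $\mu$ from them as in Lemma 1.

The $(i,j)$ entry of $V^\top[\hat C,S^*]V$ is $(\lambda_j-\lambda_i)\eta_i\eta_j\,y_i^\top y_j/M$, which vanishes for $i=j$. Therefore

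$$\delta^2\le\frac{\mu^2}{M}\sum_{i,j}(\lambda_i-\lambda_j)^2\eta_i^2\eta_j^2=\frac{2\mu^2}{M}\Big(\operatorname{tr}(C)\operatorname{tr}(S^*CS^*)-\big(\operatorname{tr}(CS^*)\big)^2\Big)\le\frac{2\mu^2N^2\omega^2}{M}.$$

By (A2), it follows that

$$\delta\le\frac{\sqrt2\,\mu}{c_1\sqrt{\log N}}\,\epsilon. \tag{11}$$

**Step 3: Apply the tail bound.** If $S\in\mathcal H$ satisfies $SX=0$, then $[\hat C,S]=0$. So (A3) makes the map $S\mapsto SX$ injective on $\mathcal H$, which forces $N(N-1)/2\le NM$. We may therefore assume $N\le2M+1\le3M$, since otherwise (A3) never holds.

Apply Lemma 1 with $a=\min\{c_1/5,\,1/2\}$, and let $c_2$ be the resulting constant. With probability at least $1-e^{-c_2N}$, we have $\mu\le a\sqrt N\le\sqrt2\,c_1k/5$. On this event, (11) and $\sqrt{\log N}\ge\sqrt{\log2}>4/5$ give

$$\delta\le\frac{2k\epsilon}{5\sqrt{\log N}}\le\frac{k\epsilon}{2}.$$

Substituting into (10) proves (5). ∎
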